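# A Model-Based Approach to Average-Reward Reinforcement Learning in Metric Spaces: Minimax Regret with No Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning along a single trajectory, in Markov decision processes (MDPs) that may be continuous and may change over time. We give a polynomial-time, model-based algorithm, MoVI, whose regret has no term quadratic in the number of states. In a finite stationary MDP with $S$ states, $A$ actions and bias span at most $B$, its regret is $\widetilde O(\sqrt{BSAT})$ for every horizon $T$. This matches the lower bound over the whole range in which learning is possible. In Lipschitz MDPs of dimension $d$, its regret is $\widetilde O(T^{\frac{d+1}{d+2}})$, and a total variation $\Delta$ adds $\widetilde O(\Delta^{\frac1{d+3}}T^{\frac{d+2}{d+3}})$. We prove matching lower bounds. The main tool is a decomposition of a decreasing sequence of value functions into sparse pieces of small variance.

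## 1 Introduction

A model-based reinforcement learning (RL) agent estimates the transitions of its environment and plans with the estimate. The resulting value function depends on the very samples whose error must be controlled. The usual remedy is a confidence bound that holds, at each state-action pair, for all value functions at once. This costs a factor equal to the number $S$ of states.

In a finite MDP, the cost is an additive term of order $S^2A$, so the optimal rate is guaranteed only after a long burn-in. In a metric space, $S$ is the size of a discretization that grows with time, and the same term changes the rate. It is the reason why the bounds of KeRNS (Domingues et al., 2021a) over $K$ episodes, $\Delta^{\frac13}K^{\frac{2d+2}{2d+3}}$ and $\Delta^{\frac12}K^{\frac{2d+1}{2d+2}}$, involve twice the dimension. The known ways of removing this cost at the optimal rate rely on episodes made of separate layers. We remove it for an agent that is never reset.

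**Related work.** For finite average-reward MDPs, Jaksch et al. (2010) gave the construction behind the lower bound $\Omega(\sqrt{BSAT})$. Zhang and Ji (2019) and Boone and Zhang (2024) attained this rate for very large $T$. The best bound we know of is $\widetilde O(\sqrt{BSAT}+BS^2A)$, due to Zamir et al. (2026), which is optimal once $T\ge BS^3A$. The model-free bound of Wei et al. (2020) avoids the extra factor $S$ but grows as $T^{2/3}$. Zhang et al. (2024) removed the burn-in for episodic MDPs with a separate kernel at each step. Their proof uses the independence of the data in different layers, which is unavailable here.

In episodic Lipschitz MDPs, model-free methods attain the exponent $\frac{d+1}{d+2}$ (Song and Sun, 2019; Sinclair et al., 2019), while the model-based Kernel-UCBVI has exponent $\frac{2d}{2d+1}$ (Domingues et al., 2021b). Without resets, Ortner and Ryabko (2012) obtained $\frac{2d+1}{2d+2}$ for finitely many actions. Later work exploited smooth densities (Lakshmanan et al., 2015), gave an implementable algorithm (Qian et al., 2019), and adapted the discretization (Kar and Singh, 2024). None of these reaches $\frac{d+1}{d+2}$ for general Lipschitz MDPs. Changing finite MDPs were studied by Ortner et al. (2019), Cheung et al. (2020) and Wei and Luo (2021), and changing Lipschitz bandits by Nguyen et al. (2025).

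**Contributions.** To our knowledge, we give the first minimax regret bound for average-reward MDPs that holds at every sample size. We also give the first optimal rates for average-reward Lipschitz MDPs, stationary or not.

Several ingredients come from earlier work:

- decreasing $Q$-tables (Azar et al., 2017) and monotone variance-based bonuses (Zhang et al., 2021);
- disjoint doubling batches, with one union bound shared by all pairs (Zhang et al., 2024);
- Lipschitz interpolation (Domingues et al., 2021a,b) and periodic restarts (Ortner et al., 2019);
- working with a candidate gain, as in planning (Bertsekas, 1998) and satisficing (Hajiabolhassan and Ortner, 2023).

The new argument, outlined in Section 5, controls the dependence between the value functions and the samples.

## 2 Setting

**Notation.** We write $Pf(z)=\int f\,\mathrm dP(\cdot|z)$, $\mathrm{sp}(f)=\sup f-\inf f$ and $u_+=\max(u,0)$. The total variation distance is $\sup_{\mathrm{sp}(f)\le1}|\mu f-\nu f|$, and the 1-Wasserstein distance is $\sup_{\mathrm{Lip}(f)\le1}|\mu f-\nu f|$. The symbol $\lesssim$ hides constants and logarithmic factors.

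**Non-stationary MDPs.** The state space $(\mathcal X,\rho_{\mathcal X})$ and action space $(\mathcal A,\rho_{\mathcal A})$ are totally bounded, and their product has the metric $\rho=\rho_{\mathcal X}+\rho_{\mathcal A}$. At each time $t\le T$, the agent sees $x_t$ and plays $a_t$. It receives $\widetilde r_t\in[0,1]$ with mean $r_t(x_t,a_t)$ and moves to $x_{t+1}\sim P_t(\cdot|x_t,a_t)$. The sequence $(r_t,P_t)$ is unknown and fixed in advance.

**Assumptions.**

**Assumption 1.** For each $t$, there are a gain $g_t$ and a measurable bias $h_t$ such that
$$g_t+h_t(x)=\sup_a\,\{r_t(x,a)+P_th_t(x,a)\}\quad\text{for all }x .$$
Moreover $\mathrm{sp}(h_t)\le B_\star$ for some $B_\star\ge1$. The agent is given a number $B\ge B_\star$.

This implies $g_t\in[0,1]$. The optimality equation has a solution in every finite weakly communicating MDP (Puterman, 1994).

**Assumption 2.** Each $r_t$ is $L_r$-Lipschitz, and $\mathsf d(P_t(\cdot|z),P_t(\cdot|z'))\le L_p\,\rho(z,z')$ in one of two senses.

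- **(TV)** $\mathsf d$ is the total variation distance. We then set $L=B$ and $\Lambda=L_r+LL_p$.
- **(W)** $\mathsf d$ is the 1-Wasserstein distance, and each $h_t$ is $L$-Lipschitz for a known $L$. We then set $\Lambda=L_r+L(L_p+1)$.

Case (TV) is the Lipschitz condition of Ortner and Ryabko (2012), and it covers all finite MDPs. Case (W) is the average-reward counterpart of the condition of Domingues et al. (2021a), and it allows deterministic dynamics.

**Dynamic regret.** The regret and the variation are
$$\mathcal R(T)=\sum_{t\le T}(g_t-\widetilde r_t),\qquad \Delta=\sum_{t<T}\Big(\|r_t-r_{t+1}\|_\infty+L\sup_z\mathsf d\big(P_t(\cdot|z),P_{t+1}(\cdot|z)\big)\Big).$$

## 3 An Algorithm for RL without Resets

### 3.1 Estimators on Representative States

Fix $\sigma$-nets $\bar{\mathcal X}\subset\mathcal X$ and $\bar{\mathcal A}\subset\mathcal A$ of sizes $S$ and $A$, and let $N=SA$. For a finite MDP, take $\sigma=0$. The agent plays only actions in $\bar{\mathcal A}$. We write $s_t$ for the net point nearest to $x_t$, and $z_t=(s_t,a_t)$. For a confidence level $\delta\in(0,1)$ and a large absolute constant $c_0$, let
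$$\iota=\lceil c_0\log(2NBT/\delta)\rceil,\qquad \mathcal E=\{2^{-j}:2\le j\le\iota\}.$$

**Definition 1 (batches and backups).** For $j\ge0$, the $j$-th *batch* of a pair $z$ consists of its visits numbered $2^j,\dots,2^{j+1}-1$. A complete batch $b$ has size $n_b$, average reward $\widehat r_b$ and empirical next-state law $\widehat P_b$ on $\bar{\mathcal X}$. We write $\widehat{\mathrm{Var}}_b$ for the variance under $\widehat P_b$. The optimistic backup is
$$U_bf=\widehat r_b+\sqrt{\frac{\iota}{n_b}}+\min_{\eta\in\mathcal E}\Big\{\widehat P_bf+\frac{2\eta}{B}\widehat{\mathrm{Var}}_b(f)+\frac{2B\iota}{\eta n_b}\Big\}.$$

A table $Q$ on $\bar{\mathcal X}\times\bar{\mathcal A}$ determines a value function:
$$V(s)=\max_aQ(s,a)\ \text{ in case (TV)},\qquad V(s)=\min_{s'}\big\{\max_aQ(s',a)+L\rho_{\mathcal X}(s,s')\big\}\ \text{ in case (W)}.$$

### 3.2 Algorithm

The basic routine tries to earn a target reward $g$ per step. We call one execution a *run*. Each run starts from the current state, with no data.

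> **Algorithm 1: Try$(g,n)$**
> 1. Set $Q\equiv B$.
> 2. Repeat $n$ times:
>    - Play $a_t\in\arg\max_aQ(s_t,a)$ and record the transition.
>    - If this completes a batch, do the following while some pair $z$, with latest complete batch $b$, has $Q(z)>U_bV-g+1/n$:
>      - Set $Q(z)=U_bV-g$ and recompute $V$.
>      - If $\min_sV(s)<0$, stop and **reject** $g$.
> 3. **Accept** $g$.

MoVI (monotone value iteration) searches for the largest acceptable target.

> **Algorithm 2: MoVI**, with window length $w\le T$
>
> Every $w$ steps, abandon the current run and start again from line 1.
> 1. Set $u=1$.
> 2. For each phase $n=1,2,4,\dots$:
>    - Call Try$(u-2^i/T,\,n)$ for $i=0,1,\dots$ until a target is accepted. Call this target $l$.
>    - While $u-l>1/T$, call Try$((l+u)/2,\,n)$. Replace $l$ by the midpoint if it is accepted, and replace $u$ by it otherwise.

A target $g\le0$ is never rejected, because $Q$ then stays equal to $B$. Hence all targets lie in $[-1,1]$, and each phase has $O(\iota)$ runs. Every completed phase contains a run of full length, so only phases with $n\le w$ occur.

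### 3.3 Theoretical guarantees

**Theorem 1.** *Let $v=B_\star$ in case (TV) and $v=B^2$ in case (W). Under Assumptions 1 and 2, with probability at least $1-\delta$, MoVI satisfies*
$$\mathcal R(T)\le c\,\iota^8\Big[\frac Tw\big(\sqrt{vNw}+BN\big)+\Lambda\sigma T+w\Delta\Big],$$
*where $c$ is an absolute constant.*

*Proof.* See Appendix D, and Section 5 for an outline.

**Corollary 1.** *Let $B=B_\star$. For a suitable $w$,*
$$\mathcal R(T)\lesssim\sqrt{vNT}+(vN\Delta)^{1/3}T^{2/3}+\Lambda\sigma T .$$
*If $N=O(\sigma^{-d})$ and $\Lambda\ge1$, a suitable $\sigma$ gives*
$$\mathcal R(T)\lesssim(v\Lambda^d)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}+(v\Lambda^d\Delta)^{\frac1{d+3}}\,T^{\frac{d+2}{d+3}} .$$

*Proof.* The term $BN$ in Theorem 1 can be dropped. If $BN\le w$, it is at most $\sqrt{vNw}$. Otherwise $\frac Tw\sqrt{vNw}\ge T\ge\mathcal R(T)$. Now take $w=\min\{T,\lceil(vN)^{1/3}(T/\Delta)^{2/3}\rceil\}$.

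For the second bound, write its right-hand side as $\varepsilon T$. The claim is trivial if $\varepsilon>1$. Otherwise take $\sigma=\varepsilon/\Lambda$. ∎

**Theorem 2 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $B\ge2$ and $0<\varepsilon\le c$. Suppose a metric space $\mathcal U$ contains $M\ge1$ points, and $\mathcal A$ contains $J\ge2$ points, at mutual distances at least $2\varepsilon$. Give $\mathcal X=\mathcal U\times\{0,1\}$ the metric $\rho_{\mathcal U}(u,u')+B|y-y'|$, and assume*
$$n:=\lceil cBMJ/\varepsilon^2\rceil\le T .$$
*Then every algorithm has $\mathbb E\mathcal R(T)\ge c\varepsilon T$ on some instance with span at most $B$ and variation at most $\varepsilon(\lfloor T/n\rfloor-1)$. The instance satisfies both (TV) and (W) with $\Lambda\le3$.*

*Proof.* See Appendix E.

**Discussion.** Taking $n$ close to $T$ in Theorem 2 gives a stationary lower bound. Taking $\varepsilon T/n$ close to $\Delta$ gives one for changing MDPs. With $MJ\asymp SA$ or $MJ\asymp\varepsilon^{-d}$, these bounds match Table 1 up to logarithms, whenever the listed regret is below a constant fraction of $T$.

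*Table 1: Regret of MoVI for $B=B_\star$ and constant $\Lambda$.*

| Setting | Regret | Optimal in |
|---|---|---|
| finite | $\sqrt{BSAT}+(BSA\Delta)^{\frac13}T^{\frac23}$ | $B,S,A,\Delta,T$ |
| dimension $d$, (TV) | $B^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+(B\Delta)^{\frac1{d+3}}T^{\frac{d+2}{d+3}}$ | $B,\Delta,T$ |
| dimension $d$, (W) | $B^{\frac2{d+2}}T^{\frac{d+1}{d+2}}+(B^2\Delta)^{\frac1{d+3}}T^{\frac{d+2}{d+3}}$ | $\Delta,T$ |

**Tabular case.** In a stationary MDP, the regret is $\widetilde O(\sqrt{BSAT})$ with no additive term. The optimal rate therefore holds from $T\asymp BSA$ on, compared with $T\asymp BS^3A$ previously.

**Continuous case.** The exponents are those of a Lipschitz bandit of dimension $d$. Unknown dynamics and the absence of resets do not change them.

**Episodic case.** An episodic MDP with horizon $H$ and a fixed initial distribution is an average-reward MDP on $\{1,\dots,H\}\times\mathcal X$. Its gain is $g=\mathbb E V_1^*(x_1)/H$, and its bias at step $i$ is $V^*_i-(H-i+1)g$, so its span is at most $2H$. For finite stationary MDPs, Corollary 1 thus recovers the bound $\widetilde O(\sqrt{H^3SAK})$ of Zhang et al. (2024).

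**Knowledge of $B$ and $\Delta$.** Like KeRNS, MoVI needs an upper bound on $\Delta$ to be tuned. In a finite stationary MDP, it does not need the span.

**Corollary 2.** *In a finite stationary MDP, MoVI with $w=T$ and $B=\max\{1,\sqrt{T/(SA)}\}$ satisfies $\mathcal R(T)\lesssim\sqrt{B_\star SAT}+B_\star^2SA$ with probability at least $1-\delta$, whatever the value of $B_\star$.*

*Proof.* If $B\ge B_\star$, apply Theorem 1. Otherwise $\mathcal R(T)\le T<B_\star^2SA$. ∎

For this problem, Zamir et al. (2026) obtain the additive term $B_\star^2S^3A$ and show that one of order $B_\star^2SA$ is unavoidable.

## 4 Efficient Implementation

**Lemma 1 (runtime).** *MoVI stores $O(NS)$ numbers and uses $\widetilde O(BN^2S)$ arithmetic operations per step on average.*

*Proof.* Each pair needs statistics only for its latest complete batch and its current batch. Each assignment lowers an entry of $Q$ by more than $1/n$, and entries stay in $[-1,B]$. A run therefore makes $O(BNn)$ assignments. Searching for a pair to update and recomputing $V$ cost $\widetilde O(NS)$. Within a window, the values of $n$ sum to $O(\iota w)$ over all runs. ∎

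## 5 Proof Outline

We consider one run in a finite stationary MDP. The difficulty is to bound $\sum_t(\widehat P-P)V^{k(t)}(z_t)$, where $V^{k(t)}$ is the value function in use at time $t$.

**A fixed target gives monotone values.** Because $g$ is fixed, the successive value functions satisfy $B\ge V^1\ge V^2\ge\dots\ge0$. Their total movement, summed over states, is at most $BS$.

**Sparse bands.** Rounding the index $k(t)$ upward on dyadic grids writes $V^{k(t)}-h$, up to a constant, as a sum of logarithmically many nonnegative increments. We cut each increment into bands $[\theta,2\theta]$. By monotonicity, the bands of height $\theta$ at one dyadic level have at most $BS/\theta$ nonzero entries over the whole run. They can be described to high precision with $\widetilde O(BN/\theta)$ bits.

**Concentration.** This description length is paid once for all pairs together. A sequence of bands with cumulative variance $\mathsf V$ then has total estimation error about $\sqrt{\mathsf V\cdot BN/\theta}+BN$.

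**Variance from drift.** A band of height $\theta$ has cumulative variance at most about $\theta$ times the total absolute drift of its increment. This is a discrete analogue of the local-time bound given by Tanaka's formula. The factors $\theta$ and $1/\theta$ cancel at every scale.

**Regret bounds.** It remains to bound the drift of *later* value functions along the *earlier* trajectory. A later table either keeps the entry that was played, or recomputes it from a batch at least as large. In both cases, the drift is controlled by the same estimation errors. This gives a self-bounding inequality, whose solution adds only $\widetilde O(BN)$ to the regret.

## 6 Conclusion

Reusing samples for planning does not cost an extra factor of the number of states, even along a single trajectory. This gives the minimax regret of finite average-reward MDPs at all sample sizes, and the minimax exponents of Lipschitz MDPs with or without drift.

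Three gaps remain. We have not optimized the power of the logarithm. In case (W), our upper and lower bounds differ in their dependence on $B$. Finally, we do not adapt to an unknown $\Delta$.

# Appendix

Throughout, $c$ denotes an absolute constant that may change from line to line and does not depend on $c_0$.

## A Preliminaries

### A.1 Discretization and non-stationarity

Fix a window $I$, and let $\Delta_I$ be the variation inside it. Let $(r,P^0)$ be its first MDP, with gain $g^\star$ and bias $h$, normalized so that $\inf h=0$. For $z\in\bar{\mathcal X}\times\bar{\mathcal A}$, let $P(\cdot|z)$ be the law of the net point nearest to a draw from $P^0(\cdot|z)$. We write $\mathrm{Var}_z$ for the variance under this law, and set
$$\zeta=2\Lambda\sigma+\Delta_I .$$

For $f:\bar{\mathcal X}\to\mathbb R$, let $\|f\|=\mathrm{sp}(f)/B$ in case (TV), and $\|f\|=\mathrm{Lip}(f)/L$ in case (W). This is a seminorm. Composing $f$ with a $\kappa$-Lipschitz real map multiplies it by at most $\kappa$. We have $\|h\|\le1$. Before a rejection, we also have $0\le V\le B$ and $\|V\|\le1$.

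Let $\mathbb E_t$ denote expectation given the history up to $(x_t,a_t)$.

**Lemma 2.** *For all $t\in I$, $s\in\bar{\mathcal X}$ and $f:\bar{\mathcal X}\to\mathbb R$,*
$$|\mathbb E_t\widetilde r_t-r(z_t)|\le\zeta,\qquad|\mathbb E_tf(s_{t+1})-Pf(z_t)|\le\zeta\|f\|,\tag{1}$$
$$\big|g^\star+h(s)-\max_{a\in\bar{\mathcal A}}(r+Ph)(s,a)\big|\le\zeta,\qquad g_t\le g^\star+\zeta .\tag{2}$$

*Proof.* The first part of (1) follows from $\rho_{\mathcal X}(x_t,s_t)\le\sigma$. Moreover,
$$L\,\mathsf d\big(P_t(\cdot|x_t,a_t),P^0(\cdot|z_t)\big)\le LL_p\sigma+\Delta_I .$$
This gives the second part in case (TV). In case (W), extend $f$ to $\mathcal X$ with the same Lipschitz constant. Rounding the next state then changes each of the two expectations by at most $L\sigma\|f\|$.

The functions $r+P^0h$ and $h$ are $\Lambda$-Lipschitz. Restricting the actions to the net and rounding the next state therefore cost $\Lambda\sigma$ each. This proves the first part of (2).

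Finally, $r_t+P_th\le g^\star+h+\Delta_I$. The optimality equation at time $t$ then gives $g_t+(h_t-h)(x)\le g^\star+\Delta_I+\sup(h_t-h)$. Take the supremum over $x$. ∎

### A.2 Notation for a run

Number the steps of a run $t=1,\dots,m$, where $m\le n$ is its random length. If step $t$ is not the first visit to $z_t$, let $b(t)$ be the latest batch of $z_t$ completed before $t$. We write $b\succeq b(t)$ if $b$ is $b(t)$ or a later batch of $z_t$ completed during the run.

There are at most $N\iota$ possible batches. A batch $b$ equals $b(t)$ for at most $2n_b$ steps, and satisfies $b\succeq b(t)$ for at most $4n_b$ steps. Sums involving $b(t)$ omit first visits. In particular,
$$\sum_t1/n_{b(t)}\le2N\iota .\tag{3}$$

For a sequence $f=(f_t)$ of functions on $\bar{\mathcal X}$, define the *drift* $d_t(f)=Pf_t(z_t)-f_t(s_t)$, and
$$\mathsf D(f)=\Big|\sum_{t\le m}d_t(f)\Big|,\qquad\mathsf A(f)=\sum_{t\le m}|d_t(f)|,\qquad\mathsf V(f)=\sum_{t\le m}\mathrm{Var}_{z_t}(f_t),$$
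$$\mathsf E_\lambda(f)=\sum_{t\le m}\max_{b\succeq b(t)}\Big\{|\widehat P_bf_t-Pf_t(z_t)|+\lambda\widehat{\mathrm{Var}}_b(f_t)\Big\}.$$

Let $\alpha_t\ge0$. If $d_t(f)\ge-\alpha_t$ for all $t$, or $d_t(f)\le\alpha_t$ for all $t$, then
$$\mathsf A(f)\le2\sum_t\alpha_t+\mathsf D(f).\tag{4}$$

## B Concentration

Probabilities in this section are conditional on the history before the run. The batch to which a step belongs is known before its outcome. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

### B.1 Rewards and the true bias

**Lemma 3.** *With probability at least $1-cNT\iota^2e^{-\iota}$, all complete batches $b$, of any pair $z$, satisfy*
$$|\widehat r_b-r(z)|\le\sqrt{\iota/n_b}+\zeta,\qquad U_bh\ge r(z)+Ph(z)-3\zeta,$$
*and $|\sum_{t\le m}(\widetilde r_t-r(z_t))|\le\sqrt{m\iota}+\zeta m$.*

*Proof.* The reward bounds follow from (1), the Azuma–Hoeffding inequality and a union bound.

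Let $\eta\in\mathcal E$ and $\lambda=\eta/B$. For a step $i$ in batch $b$, set $u_i=\lambda(Ph(z)-h(s_{i+1}))\in[-\frac14,\frac14]$. Since $e^{u-u^2}\le1+u$ on this interval, (1) gives $\mathbb E_ie^{u_i-u_i^2}\le e^{\lambda\zeta}$. Hence, with probability at least $1-e^{-\iota}$, the deviation $\xi=Ph(z)-\widehat P_bh$ satisfies
$$\xi\le\lambda\big(\widehat{\mathrm{Var}}_b(h)+\xi^2\big)+\zeta+\frac{\iota}{\lambda n_b}.$$
If $\xi>0$, then $\lambda\xi^2\le\xi/4$. So $\xi\le2\lambda\widehat{\mathrm{Var}}_b(h)+2\zeta+2\iota/(\lambda n_b)$ in all cases. A union bound over $b$ and $\eta$ completes the proof. ∎

### B.2 Sparse sequences

Let $\Theta=\{B2^{-j}:0\le j\le\iota\}$ and $\theta_0=B2^{-\iota}\le1/T$.

**Definition 2.** Let $\theta\in\Theta$. A sequence $(f_t)_{t\le T}$ is *$\theta$-sparse* if:

- $0\le f_t\le\theta$ and $\|f_t\|\le2$ for all $t$;
- $\{1,\dots,T\}$ splits into at most $N\iota$ intervals, on each of which $f_t$ does not depend on $t$;
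- the support sizes, counted once per interval, sum to at most $BS/\theta$.

A sequence defined only up to time $m$ is extended by its last value.

**Lemma 4.** *With probability at least $1-c\iota^2e^{-\iota}$, the following holds simultaneously for all $\theta\in\Theta$, $\eta\in\mathcal E$ and $\theta$-sparse $f$:*
$$\max\{\mathsf E_{\eta/\theta}(f),\mathsf D(f)\}\le\frac{4\eta}{\theta}\mathsf V(f)+c\Big(\frac{BN\iota^2}{\eta}+\zeta m\Big).$$

Because the bound is uniform, it applies to sequences that depend on the whole run.

*Proof.* Fix $\theta$ and $\eta$, and let $\lambda=\eta/\theta$.

*Covering.* The *type* of a sparse sequence records its intervals, its supports, and its values rounded down to multiples of $\theta_0$. The number of types is at most
$$T^{N\iota}\big(1+TS(2^\iota+1)\big)^{BS/\theta}.$$
Choose one $\theta$-sparse representative of each type. Replacing $f$ by its representative moves each $f_t$ by at most $\theta_0$. This changes $\mathsf E_\lambda$, $\mathsf D$ and $\lambda\mathsf V$ by $O(T\theta_0)=O(1)$. It is therefore enough to treat representatives. Let $\mathcal L=c\iota^2BN/\theta$, with $c$ large enough that
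$$\mathcal L\ge\iota+\log(\text{number of types})+N\iota\log(3T).$$

*One step.* Let $0\le\varphi\le\theta$ with $\|\varphi\|\le2$, and let $u_i=\pm\lambda(\varphi(s_{i+1})-P\varphi(z_i))$. Since $\|(\varphi-P\varphi(z_i))^2\|\le4\theta$, (1) gives
$$\mathbb E_iu_i\le2\lambda\zeta,\qquad\mathbb E_iu_i^2\le\lambda^2\big(\mathrm{Var}_{z_i}(\varphi)+4\theta\zeta\big).$$
Using $e^{u+u^2}\le1+u+4u^2$ for $|u|\le\frac14$, we obtain
$$\mathbb E_ie^{u_i+u_i^2}\le\exp\big(4\lambda^2\mathrm{Var}_{z_i}(\varphi)+6\lambda\zeta\big).\tag{5}$$

*The term $\mathsf D$.* Apply (5) with $\varphi=f_i$. Ville's inequality and a union bound give, for all representatives,
$$\Big|\sum_{t\le m}\big(Pf_t(z_t)-f_t(s_{t+1})\big)\Big|\le4\lambda\mathsf V(f)+6\zeta m+\mathcal L/\lambda .$$
The sum $\sum_t(f_t(s_{t+1})-f_t(s_t))$ telescopes on each interval, so it is at most $\theta N\iota$ in absolute value. Since $\mathcal L/\lambda=c\iota^2BN/\eta$, this proves the bound on $\mathsf D(f)$.

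*The term $\mathsf E$.* Fix a representative $f$. Assign to each possible batch $b$ a time $\tau_b\le T$ and a sign in $\{-1,0,1\}$. There are at most $(3T)^{N\iota}$ assignments. At the steps of batch $b$, apply (5) with $\varphi=f_{\tau_b}$ and that sign, skipping batches of sign $0$. The product over all steps, normalized by the right-hand sides of (5), is a single supermartingale. By a union bound, none of these supermartingales exceeds $e^{\mathcal L}$, except with probability $e^{-\iota}$.

For a complete batch $b$ of a pair $z$, define
$$\xi_b=\max_{\tau\le T}\Big(|\widehat P_bf_\tau-Pf_\tau(z)|+\lambda\widehat P_b\big(f_\tau-Pf_\tau(z)\big)^2-4\lambda\mathrm{Var}_z(f_\tau)-6\zeta\Big)_+ .$$
Choose the maximizing time and sign for the batches with $\xi_b>0$, and sign $0$ for all others. This gives $\sum_bn_b\xi_b\le\mathcal L/\lambda$. Therefore
$$\mathsf E_\lambda(f)\le4\lambda\mathsf V(f)+6\zeta m+\sum_t\sum_{b\succeq b(t)}\xi_b\le4\lambda\mathsf V(f)+6\zeta m+4\mathcal L/\lambda .$$
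A union bound over $\theta$ and $\eta$ completes the proof. ∎

### B.3 Good event

There are at most $T$ runs. For $c_0$ large enough, the conclusions of Lemmas 3 and 4 hold in all of them with probability at least $1-\delta$. We work on this event until the end of Appendix D.

**Lemma 5 (variance from drift).** *Let $f$ be $\theta$-sparse, with $f_t\le\theta'$ and $d_t(f)\ge-\alpha_t$, where $\alpha_t\ge0$. Then*
$$\mathsf V(f)\le4\theta'\sum_t\alpha_t+c\,\theta\,(BN\iota^2+\zeta m).$$

*Proof.* The map $u\mapsto u^2/(2\theta)$ is 1-Lipschitz on $[0,\theta]$ and vanishes at $0$. Hence $q=f^2/(2\theta)$ is $\theta$-sparse, and $\mathsf V(q)\le\mathsf V(f)$. Now
$$\mathrm{Var}_{z_t}(f_t)=2\theta\,d_t(q)+f_t(s_t)^2-\big(Pf_t(z_t)\big)^2\le2\theta\,d_t(q)+2\theta'\alpha_t .$$
Lemma 4 with $\eta=1/16$ gives $2\theta\,\mathsf D(q)\le\frac12\mathsf V(f)+c\theta(BN\iota^2+\zeta m)$. Sum over $t$ and rearrange. ∎

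## C Upper bound on the true bias

**Lemma 6.** *A target $g\le g^\star-4\zeta$ is never rejected.*

*Proof.* For $f$ with values in $[0,B]$, the derivative of $\widehat P_bf+\frac{2\eta}B\widehat{\mathrm{Var}}_b(f)$ with respect to $f(s)$ is
$$\widehat P_b(s)\Big(1+\frac{4\eta}B\big(f(s)-\widehat P_bf\big)\Big)\ge0 .$$
So $U_b$ is monotone on such functions.

Let $a_s$ attain the maximum in (2). We show by induction that $Q(s,a_s)\ge h(s)$ for all $s$. In both cases this implies $V\ge h\ge0$, which proves the lemma. The claim holds initially. By Lemma 3 and (2), any value assigned to $Q(s,a_s)$ satisfies
$$U_bV-g\ge U_bh-g\ge g^\star+h(s)-4\zeta-g\ge h(s).\qquad∎$$

## D Regret bounds

### D.1 Regret of one run

Define
$$\Psi(m)=\iota^6\big(\sqrt{vNm}+BN+\zeta m\big).$$

**Proposition 1.** *Consider a run with target $g\in[-1,1]$ and length $m$, and let $\epsilon=g^\star-g$. Then*
$$\sum_{t\le m}(g^\star-\widetilde r_t)\le c\big(\epsilon_+m+\Psi(m)\big)\qquad\text{and}\qquad(g-g^\star)\,m\le c\,\Psi(m).$$

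*Proof.* **Step 1: decomposition into bands.** Let $(Q^k,V^k)$ be the tables after the updates that follow the first $k-1$ completed batches. Let $k(t)$ be the index in force at step $t$, so that $k(m)\le\min(T,N\iota)$. For $k>k(m)$, redefine $(Q^k,V^k)$ to equal $(Q^{k(m)},V^{k(m)})$. Then $V^k$ is nonincreasing in $k$, with values in $[0,B]$. For $0\le\ell\le\iota$, define
$$F^\ell_t=V^{2^\ell\lceil k(t)/2^\ell\rceil},\qquad F_t^{\iota+1}=h-B,\qquad D^\ell_t=F^\ell_t-F_t^{\ell+1}\in[0,2B].$$
For $\theta\in\Theta$, define the *band*
$$f^{\ell,\theta}=(D^\ell-\theta)_+-(D^\ell-2\theta)_+ .$$
Then $(D^\ell-\theta)_+=\sum_{\theta'\ge\theta}f^{\ell,\theta'}$. Thus $D^\ell$ is the sum of its bands and of the *remainder* $\min(D^\ell,\theta_0)$.

Each $f^{\ell,\theta}$ is $\theta$-sparse. To see this for $\ell<\iota$, split time according to $i=\lceil k(t)/2^\ell\rceil$. On the $i$-th interval, $D^\ell_t$ equals $V^{i2^\ell}-V^{(i+1)2^\ell}$ if $i$ is odd, and $0$ if $i$ is even. These functions sum to at most $B$ at every state. Each state therefore lies in at most $B/\theta$ of the supports. For $\ell=\iota$, the function $D^\iota_t$ does not depend on $t$, because $2^\iota\ge T$. In both cases $\|f_t^{\ell,\theta}\|\le\|D_t^\ell\|\le2$.

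Let $G=\max_{\ell,\theta}\mathsf V(f^{\ell,\theta})/\theta$. For $\eta,\eta'\in\mathcal E$ with $\eta'\le\eta/\iota$, to be chosen later, set
$$Y=\iota^2\eta G+Y',\qquad Y'=\frac{BN\iota^4}{\eta}+\frac{\eta'B_\star m}{B}+\frac{BN\iota^2}{\eta'}+\iota\sqrt{Nm}+\iota^2\zeta m .$$
There are $(\iota+1)^2$ bands, so Lemma 4 gives
$$\sum_{\ell,\theta}\Big(\mathsf E_{\eta/\theta}(f^{\ell,\theta})+\mathsf D(f^{\ell,\theta})\Big)\le cY .\tag{6}$$
We include the remainders in (6) as pieces of height $\theta_0$. Each contributes $O(m\theta_0)=O(1)$.

The constant sequences $h$ and $B_\star-h$ are $B$-sparse, and (2) gives $d_t(B_\star-h)\ge-(1+\zeta)$. By Lemma 5, $\mathsf V(h)\le c(B_\star m+B^2N\iota^2+B\zeta m)$. Lemma 4 then gives
$$\mathsf E_{\eta'/B}(h)+\mathsf D(h)\le cY .\tag{7}$$

**Step 2: errors of the backups.** At a first visit, set $\beta_t=3B$. At any other step, let $\beta_t\ge0$ be the smallest number such that
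$$U_{b(t)}F^0_t+1/n\le r(z_t)+PF^0_t(z_t)+\beta_t,\tag{8}$$
$$\widehat r_b+\widehat P_bF^\ell_t\ge r(z_t)+PF^\ell_t(z_t)-\beta_t\qquad\text{for all }\ell\le\iota\text{ and }b\succeq b(t).\tag{9}$$
We claim that
$$\sum_t\beta_t\le cY .\tag{10}$$

First visits contribute at most $3BN$. By Lemma 3, (3) and the Cauchy–Schwarz inequality, the reward errors and reward bonuses contribute at most $c(\iota\sqrt{Nm}+\zeta m)$. Each $F^\ell$ equals $h-B$ plus a sum of pieces. The deviations $|\widehat P_bF^\ell_t-PF_t^\ell(z_t)|$ therefore contribute at most $cY$, by (6) and (7).

For the rest of the bonus, use $\eta'$ in the minimum defining $U_b$. By (3), the terms $2B\iota/(\eta'n_{b(t)})$ sum to at most $4BN\iota^2/\eta'$. The heights $\theta_f$ of all pieces $f$ sum to $2B(\iota+1)$, so the Cauchy–Schwarz inequality gives
$$\frac{2\eta'}B\widehat{\mathrm{Var}}_b(F_t^0)\le\frac{4\eta'}B\widehat{\mathrm{Var}}_b(h)+8\eta'(\iota+1)\sum_{f}\frac{\widehat{\mathrm{Var}}_b(f_t)}{\theta_f}.$$
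Since $\eta'\le\eta/\iota$, (6) and (7) bound the sum of these terms by $cY$. This proves (10).

**Step 3: the regret in terms of $Y$.** Define the action gap and the Bellman residuals by
$$\gamma_t=g^\star+h(s_t)-r(z_t)-Ph(z_t),\qquad\phi_t^\ell=r(z_t)-g+d_t(F^\ell).$$
By (2), $\gamma_t\ge-\zeta$. Also $|\phi_t^\ell|\le3B$, and
$$d_t(F^0-h)=\phi_t^0+\gamma_t-\epsilon .\tag{11}$$

Outside first visits, the greedy choice and the stopping rule of the update loop give
$$F_t^0(s_t)\le Q^{k(t)}(z_t)\le U_{b(t)}F_t^0-g+1/n .$$
With (8), this shows that $\phi_t^0\ge-\beta_t$ at every step. Summing (11) and using (6) and (10), we get
$$-\zeta m\le\sum_t\gamma_t\le\epsilon m+cY .$$
Now $g^\star-r(z_t)=\gamma_t+d_t(h)$. By (7) and Lemma 3, we conclude that
$$\sum_t(g^\star-\widetilde r_t)\le\epsilon m+cY,\qquad-\epsilon m\le cY .\tag{12}$$
Both claims follow from (12) once we show that $Y\le\epsilon_+m+c\Psi(m)$, since the second claim is trivial when $\epsilon>0$.

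**Step 4: case (W).** Here we use the trivial bound $G\le Bm$. Let $\eta$ be the largest element of $\mathcal E$ not exceeding $\sqrt{N/m}$, and $\eta'$ the largest not exceeding $\eta/\iota$. Then $Y\le c\iota^4(B\sqrt{Nm}+BN+\zeta m)\le c\Psi(m)$.

**Step 5: case (TV), drift of later tables.** We claim that
$$\phi_t^\ell\le\phi_t^0+2\beta_t\qquad\text{for all }t\le m\text{ and }\ell\le\iota .\tag{13}$$
This is clear at first visits. At other steps, let $k=k(t)$ and write $F_t^\ell=V^{k'}$, where $k'\ge k$. In case (TV), we have $V^k(s_t)=Q^k(z_t)$ and $V^{k'}(s_t)\ge Q^{k'}(z_t)$. There are two possibilities.

- If $Q^{k'}(z_t)=Q^k(z_t)$, then $V^{k'}(s_t)\ge V^k(s_t)$, while $PV^{k'}\le PV^k$. Hence $\phi_t^\ell\le\phi_t^0$.
- Otherwise, $Q^{k'}(z_t)$ was last set to $U_bV'-g$, for some batch $b\succeq b(t)$ and some value function $V'\ge V^{k'}$. Hence $V^{k'}(s_t)\ge\widehat r_b+\widehat P_bV^{k'}-g$. By (9), $\phi_t^\ell\le\beta_t\le\phi_t^0+2\beta_t$.

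This proves (13).

**Step 6: case (TV), closing the bound.** Let $Z=Y+\epsilon_+m$. By (11) and (13),
$$d_t(F^0-h)\ge-(\beta_t+\zeta+\epsilon_+),\qquad d_t(F^\ell-F^0)\le2\beta_t .$$
By (4), (6) and (10), both $\mathsf A(F^0-h)$ and $\mathsf A(F^\ell-F^0)$ are at most $cZ$ for $\ell\le\iota$. Constants have zero drift, so the triangle inequality gives $\mathsf A(D^\ell)\le cZ$ for all $\ell\le\iota$.

The map $u\mapsto(u-\theta)_+$ is convex and 1-Lipschitz. By Jensen's inequality,
$$d_t\big((D^\ell-\theta)_+\big)\ge-|d_t(D^\ell)| .$$
The sequence $(D^\ell-\theta)_+$ is a sum of bands, so (4) and (6) give $\mathsf A((D^\ell-\theta)_+)\le cZ$. Each band is the difference of two such sequences, where $(D^\ell-2B)_+=0$. Hence $\mathsf A(f^{\ell,\theta})\le cZ$.

Lemma 5 with $\theta'=\theta$ now yields $G\le c_1Z$, where the absolute constant $c_1$ does not depend on $\eta$ or $\eta'$. Let $\eta$ be the largest element of $\mathcal E$ not exceeding $1/(2c_1\iota^2)$. Then $Y\le\frac12(Y+\epsilon_+m)+Y'$, that is,
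$$Y\le\epsilon_+m+2Y' .$$
Finally, let $\eta'$ be the largest element of $\mathcal E$ not exceeding $\min\{\eta/\iota,\ \iota B\sqrt{N/(B_\star m)}\}$. Then
$$Y'\le c\big(\iota\sqrt{B_\star Nm}+\iota^6BN+\iota^2\zeta m\big)\le c\Psi(m).$$
The grid $\mathcal E$ contains the values chosen here and in Step 4 when $c_0$ is large enough. ∎

### D.2 Proof of Theorem 1

Fix a window. Initially $u=1\ge g^\star$, and $u$ is only ever replaced by a rejected target. Lemma 6 therefore gives $u\ge g^\star-4\zeta$ throughout the window.

At the end of phase $n$, we have $u\le l+1/T$, where $l$ was accepted by a run of length $n$. The second part of Proposition 1 gives $u-g^\star\le c\Psi(n)/n$. Since $\Psi$ is increasing, it follows that at the *start* of every phase $n$,
$$u-g^\star\le c\Psi(n)/n .$$
For $n=1$ this holds trivially.

Let $l=u-2^i/T$ be the first target accepted in phase $n$. If $i=0$, then $g^\star-l\le4\zeta+1/T$. If $i\ge1$, the preceding target $(l+u)/2$ was rejected. Lemma 6 then gives $(l+u)/2\ge g^\star-4\zeta$, so $g^\star-l\le u-g^\star+8\zeta$. In both cases,
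$$g^\star-l\le c\Psi(n)/n .$$

All targets tried in the phase are at least $l$. If the window ends before any acceptance, the same argument applies with the last target tried in place of $l$. By the first part of Proposition 1, every run therefore has regret at most $c\Psi(n)\le c\Psi(w)$ against $g^\star$.

The window contains $O(\iota^2)$ runs, and $g_t\le g^\star+\zeta$ by (2). Its dynamic regret is thus at most
$$c\,\iota^8\big(\sqrt{vNw}+BN+(2\Lambda\sigma+\Delta_I)w\big).$$
There are at most $2T/w$ windows, and $\sum_I\Delta_I\le\Delta$. Summing proves Theorem 1. ∎

## E Lower bound

We prove Theorem 2 by placing Lipschitz bumps on the two-state MDP of Jaksch et al. (2010).

**Construction.** Let $u^1,\dots,u^M$ and $a^1,\dots,a^J$ be the separated points. Given indices $j_1,\dots,j_M\le J$, define the 1-Lipschitz function
$$\psi(u,a)=\max_i\big(\varepsilon-\rho_{\mathcal U}(u,u^i)-\rho_{\mathcal A}(a,a^{j_i})\big)_+ .$$
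In state $(u,y)$, the reward is $y$. The next $u$ is uniform on $\{u^1,\dots,u^M\}$, independently of everything else. The bit $y$ moves from $1$ to $0$ with probability $1/B$, and from $0$ to $1$ with probability $(1+\psi(u,a))/B$. The process starts with $y=0$ and a uniform $u$.

Substitution shows that Assumption 1 holds with
$$g=\frac{1+\varepsilon}{2+\varepsilon},\qquad h(u,1)=(1-g)B,\qquad h(u,0)=(1-g)\big(\max_a\psi(u,a)-\varepsilon\big).$$
The span is at most $B$, and $L_r=1/B$. Condition (TV) holds with $L_p=1/B$, and condition (W) holds with $L_p=L=1$.

Draw the indices independently and uniformly at the start of each of the $\lfloor T/n\rfloor$ full blocks of $n$ steps. Each redraw adds at most $\varepsilon$ to the variation.

**Regret and mistakes.** On the visited states, $h$ does not depend on the indices, and it is smallest at the initial state. By telescoping, the expected regret is at least the expected sum of the action gaps $g+h(x_t)-r(x_t,a_t)-P_th(x_t,a_t)$. Call a step a *mistake at $i$* if the state is $(u^i,0)$ and the action is at distance at least $\varepsilon$ from $a^{j_i}$. Its gap is $(1-g)\varepsilon\ge\varepsilon/3$.

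**Counting mistakes.** Fix a block and an index $i$. Condition on the other indices, and on the history before the first value of $u$ in the block is drawn. Let $\mathbb P_j$ be the law of the block when $j_i=j$, and $\mathbb P_0$ its law when bump $i$ is removed. Let $X$ count the visits to $(u^i,0)$. Let $X_j$ count those whose action is at distance less than $\varepsilon$ from $a^j$, so that $\sum_jX_j\le X$.

The probabilities $p_t=\mathbb P_0(y_t=0)$ satisfy $p_{t+1}\ge p_t+(1-3p_t)/B$. Since $n\ge2B$, summing gives $\sum_tp_t\ge n/6$. Hence
$$\frac n{6M}\le\mathbb E_0X\le\frac nM .$$
The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{4\varepsilon^2}{B}\,\mathbb E_0X_j .$$

Under every law, $X-X_j$ is at most the number of steps with $u=u^i$. This number is binomial, with second moment at most $2(n/M)^2$ because $n\ge M$. By the Cauchy–Schwarz inequality and $\int(\sqrt{\mathrm d\mathbb P_0}-\sqrt{\mathrm d\mathbb P_j})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$,
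$$\mathbb E_j(X-X_j)\ge\mathbb E_0(X-X_j)-\frac nM\sqrt{8\,\mathrm{KL}(\mathbb P_0\|\mathbb P_j)} .$$
Now average over $j$, using $J\ge2$ and $n\le2cBMJ/\varepsilon^2$, where $c$ is the constant of Theorem 2. For $c$ small enough, the expected number of mistakes at $i$ is at least
$$\frac nM\Big(\frac1{12}-8\sqrt c\Big)\ge\frac n{24M}.$$

Summing over $i$ and over the at least $T/(2n)$ blocks gives expected regret at least $\varepsilon T/144$. Some fixed sequence of indices attains this average. ∎
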